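# Dimension-free Stochastic Zeroth-order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function of $d$ variables from $T$ noisy function values. We assume only that a minimizer has bounded $\ell_1$ norm and that the Hessians have bounded entry-wise $\ell_1$ norm. We give an algorithm with average regret $O((\log T/T)^{1/3})$, with no dependence on $d$, not even a logarithmic one. This improves the bound $\sqrt{\log d}\,(s/T)^{1/4}$ of Wang, Du, Balakrishnan and Singh and removes their assumption of $s$-sparse gradients. A matching lower bound shows that this is the best dimension-free rate, including the factor $\log T$.

## 1 INTRODUCTION

In stochastic zeroth-order optimization, an algorithm must minimize an unknown convex function $f:\mathbb R^d\to\mathbb R$. It picks points $x_1,\dots,x_T$ one after another and sees only
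$$y_t=f(x_t)+\xi_t,\tag{1}$$
where $\xi_t$ is fresh noise. We are interested in problems with more variables than queries.

Wang, Du, Balakrishnan and Singh [1] showed that sparsity makes such problems tractable. They assume $s$-sparse gradients and $\ell_1$ bounds on the minimizer, the gradients and the Hessians. For $s^3\log^2d\lesssim T\le d$, their main theorem [1, Theorem 2] gives average regret of order
$$\sqrt{\log d}\,(s/T)^{1/4}.$$
If the Hessian is also Lipschitz, they obtain optimization error $\sqrt{\log d}\,(s^{2/3}/T)^{1/3}$. They ask whether a nearly dimension-independent rate survives when only $\ell_1$ bounds are assumed.

We show that the dimension can be removed altogether, and we find the exact dimension-free rate:
$$\sup_{d}\ (\text{minimax average regret in dimension }d)\ \asymp\ \Big(\frac{\log T}{T}\Big)^{1/3}.$$
The upper bound needs no gradient sparsity, no Lipschitz Hessian and no relation between $T$ and $d$. It holds even when $\log d\gg T$, where the observations carry too little information to name one coordinate.

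Our algorithm therefore never selects variables. Each coordinate has its own radius, which can double only after the coordinate passes a test that perturbs it at that radius. A huge number of coordinates may pass by chance. We show that the radii reached in this way are controlled by a sub-Gaussian vector, and that the Hessian bound makes such a vector harmless in any dimension.

### 1.1 Related work

Balasubramanian and Ghadimi [2] and Cai et al. [3] obtain polylogarithmic dependence on $d$ for sparse or compressible gradients, under other noise models. Liu and Yang [4] use $O(\varepsilon^{-3}\log d)$ queries for accuracy $\varepsilon$, given an $\ell_1$-bounded minimizer and no gradient sparsity. Their oracle evaluates the same random function at two points, so additive noise cancels. This is impossible in (1). Bounds in terms of the trace of the Hessian appear in [5, 6], again for methods that rely on accurate differences of function values.

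In model (1), general convex bandit methods achieve average regret $\widetilde O(d^{3/2}/\sqrt T)$ [7, 8], which is vacuous for $T\le d$. The exponent $1/3$ for smooth functions is classical when polynomial factors of $d$ are allowed [9].

We borrow several ideas. One-point gradient estimates appear in [10], and subtracting the previous observation comes from [11]. Doubling a coordinate's range once it has earned enough resembles the method of Streeter and McMahan [12]. That adaptive measurements can avoid a factor $\log d$ is known in sparse signal recovery [13]. Our analysis uses van Handel's convex-order form [14] of Talagrand's comparison theorem.

Our lower bound uses independent blocks as in [15] and hides the signal behind a smooth maximum as in [16]. It bounds new information by information already acquired, in the spirit of [17].

## 2 PROBLEM SETUP

### 2.1 Additional notation

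The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. For a vector $v$, $|v|$ is the vector of absolute values. We write $\mathbf 1$ for the all-ones vector and $Z$ for a standard Gaussian vector. A random variable or vector $N$ is *$r$-sub-Gaussian* if $\mathbb E e^{\langle a,N\rangle}\le e^{r^2\|a\|_2^2/2}$ for all $a$.

### 2.2 Assumptions and evaluation measures

The $\xi_t$ are i.i.d., $\sigma$-sub-Gaussian and independent of the algorithm's randomness. We number the assumptions as in [1].

- **(A1)** $f$ is convex on $\mathbb R^d$, and any point may be queried.
- **(A2)** $f$ attains its minimum $f^*$ at some $x^*$ with $\|x^*\|_p\le B$.
- **(A3)** $\|\nabla f(x)\|_0\le s$ and $\|\nabla f(x)\|_1\le H$ for all $x$.
- **(A4)** $f$ is twice differentiable and $\|\nabla^2f(x)\|_1:=\sum_{i,j}|\partial_{ij}f(x)|\le H$ for all $x$.

The setting of [1], and our main case, is $p=1$. We allow any $p\in[1,\infty)$ because the proof is the same. Our upper bounds do not use (A3).

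From (A4) and $\nabla f(x^*)=0$ we get
$$\|\nabla f(x^*+v)\|_1\le H\|v\|_\infty,\qquad f(x^*+v)-f^*\le\tfrac H2\|v\|_\infty^2,\qquad \mathbb Ef(x^*+rZ)-f^*\le\tfrac H2r^2.\tag{2}$$
The first two bounds follow by integrating along a segment. For the third, Gaussian integration by parts gives $\frac{d}{dr}\mathbb Ef(x^*+rZ)=r\,\mathbb E\operatorname{tr}\nabla^2f(x^*+rZ)\le rH$.

Our queries lie in $\mathcal B=[-2B,2B]^d$. On this set,
$$\|\nabla f\|_1\le3HB,\qquad 0\le f-f^*\le5HB^2.\tag{3}$$

As in [1], the cumulative regret is $R^{\mathsf C}(T)=\frac1T\sum_{t\le T}f(x_t)-f^*$. The simple regret of an output $x_{T+1}$ is $R^{\mathsf S}(T)=f(x_{T+1})-f^*$. Outputting the average query gives $R^{\mathsf S}\le R^{\mathsf C}$. We therefore prove upper bounds for $R^{\mathsf C}$ and lower bounds for $R^{\mathsf S}$.

## 3 SLOPE AND CURVATURE ESTIMATION

Fix an integer $n\ge2$. For $z\in[-1,1]$ define
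$$q(z)=(1-n^{-1/2})\tfrac{15}{16}(1-z^2)^2,\qquad \pi(z)=q(z)+\tfrac12n^{-1/2},$$
$$w(z)=\frac{q(z)}{\pi(z)},\qquad \psi(z)=-\frac{\big(q'(z),\ (zq(z))'\big)}{\pi(z)}\in\mathbb R^2 .$$
Then $\pi$ is a probability density and $0\le w\le1$.

**Lemma 1.** *Let $z_1,\dots,z_d$ be i.i.d. with density $\pi$. Then*
$$\mathbb E\psi(z_i)=0,\qquad \mathbb E\|\psi(z_i)\|_2^2\le162,\qquad \|\psi(z_i)\|_2\le13n^{1/4},\qquad \mathbb E[1-w(z_i)]=n^{-1/2}.$$
*If $x_i=\mu_i+r_iz_i$ for fixed vectors $\mu,r$, then for every constant $y$,*
$$\mathbb E[(f(x)-y)\psi(z_i)]=r_i\,\mathbb E[\partial_if(x)\,w(z_i)\,(1,z_i)].\tag{4}$$

**Remark 1.** The first component of (4) measures the slope along coordinate $i$. The second measures the cost of perturbing that coordinate. For Gaussian perturbations, as in [7], the analogue of $\psi$ is $(z,z^2-1)$. We use bounded perturbations because our radii are themselves random, and the product of radius and perturbation must keep sub-Gaussian tails.

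## 4 COORDINATEWISE TESTING AND DESCENT

### 4.1 The algorithm

Let $T\ge3$ and set
$$Y=\sigma+HB^2,\qquad \nu=\frac{Y}{HB^2},\qquad K=\Big\lceil\min\Big\{\frac p{p-1},\log T\Big\}\Big\rceil,\qquad n=\lceil T/K\rceil .$$
For $p=1$ this means $K=\lceil\log T\rceil$. Let $J$ be the largest nonnegative integer with $2^{J(p+2)}\le\sqrt n/\nu$, or $J=0$ if there is none. Put
$$\delta=2^{-J}B,\qquad \eta=\frac{\delta}{Y\sqrt n},\qquad A=2^{14}.$$
Note that $2^J\le n^{1/6}$.

> **Algorithm 1.** Query $x_1=0$. Divide rounds $2,\dots,T$ into at most $K$ consecutive *epochs* $I_1,I_2,\dots$ of $n$ rounds each, the last possibly shorter.
>
> Each coordinate $i$ runs through its own sequence of *stages*, each of which is a *test* or a *descent*. It stores a radius $R\in\{\delta,2\delta,4\delta,\dots,B\}$, a center $\mu$ and a sum $S\in\mathbb R^2$. Every stage starts with $\mu=0$ and $S=0$. The first stage is a test with $R=\delta$.
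>
> In round $t$:
>
> 1. Draw independent $z_{t,i}\sim\pi$. Set $x_{t,i}=Rz_{t,i}$ if $i$ is in a test, and $x_{t,i}=\mu+\delta z_{t,i}$ if it is in a descent. Query $x_t$.
> 2. For each $i$, compute $h_{t,i}=(h^{(1)}_{t,i},h^{(2)}_{t,i})=\eta(y_t-y_{t-1})\psi(z_{t,i})$ and add it to $S$. In a descent, also replace $\mu$ by the projection of $\mu-Rh^{(1)}_{t,i}/\delta$ onto $[-R,R]$.
> 3. If $t$ ends an epoch, every coordinate sets $R\leftarrow\max\{\delta,R/(2A)\}$ and starts a test. Otherwise:
>    - A test with $\|S\|_2\ge R$ is *passed*, and a descent with the same radius starts.
>    - A descent with $|S^{(1)}|\ge A\delta$ and $R<B$ ends, $R$ doubles, and a test starts.

The algorithm uses $O(d)$ memory and $O(d)$ operations per query. Always $|x_{t,i}|\le2R\le2B$.

### 4.2 Radii reached by chance

Put $b_t=(5HB^2+|\xi_t|+|\xi_{t-1}|)/(Y\sqrt n)$. Call the noise sequence *regular* if
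$$\max_tb_t\le\tfrac1{26}n^{-5/12}\qquad\text{and}\qquad\sum_{t\in I_k}b_t^2\le100\ \text{ for every }k.\tag{5}$$
We will see that this fails with probability $O(1/T)$. In Lemmas 2 and 3 we fix a regular sequence, so only the $z_{t,i}$ are random. By (3), (5) and Lemma 1,
$$\eta|y_t-y_{t-1}|\le\delta b_t,\qquad \|h_{t,i}\|_2\le\delta b_t\|\psi(z_{t,i})\|_2\le\delta.\tag{6}$$

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\gamma_t=\mathbb E_t|\nabla f(x_t)|\in\mathbb R^d$. Call round $t\in I_k$ *quiet for $i$* if
$$\eta\sum_{t'\in I_k,\ t'\le t}\gamma_{t',i}\le\tfrac14,$$
and *active for $i$* otherwise. This is decided before $z_t$ is drawn, and the quiet rounds form an initial part of each epoch.

Let $\ell(x)=\langle\nabla f(x),x-x^*\rangle$, which is at least $f(x)-f^*$. We measure the cost of a vector of radii $m\in\mathbb R^d$ by
$$Q(m)=\sup_{x\in\mathcal B}\big\{\langle|\nabla f(x)|,m\rangle-\ell(x)\big\}.$$
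The function $Q$ is finite, convex and nondecreasing in each coordinate.

**Lemma 2.** *Assume (A1), (A2), (A4) and (5). For each epoch $k$ there is a random vector $\zeta_k\in[0,\infty)^d$ with the following properties.*

*(a) If coordinate $i$ passes a test of radius $R$ in a round of $I_k$ that is quiet for $i$, then $2R\le\zeta_{k,i}$.*

*(b) For every $\beta>0$, $\ \mathbb EQ(\beta(\delta\mathbf 1+\zeta_k))\lesssim\beta^2H\delta^2$.*

The next lemma bounds the regret of one coordinate. It has no fixed cost per coordinate, so it can be summed over any number of them.

**Lemma 3.** *Under the same conditions, let $m_k=\sum_{l\le k}(2A)^{l-k}(\delta\mathbf 1+\zeta_l)$. For every $i$,*
$$\mathbb E\sum_{t=2}^T\partial_if(x_t)(x_{t,i}-x_i^*)\le CKY\sqrt n\,\Big(\frac{|x_i^*|}{\delta}\Big)^p+5A\,\mathbb E\sum_k\sum_{t\in I_k}\gamma_{t,i}m_{k,i}.$$

### 4.3 Rates of convergence

**Theorem 1.** *Assume (A1), (A2) and (A4). For all $d\ge1$ and $T\ge3$, Algorithm 1 satisfies*
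$$\mathbb ER^{\mathsf C}(T)\le CHB^2\Big(\frac{\nu^2K}{T}\Big)^{1/(p+2)}.$$
*In particular, for $p=1$,*
$$\mathbb ER^{\mathsf C}(T)\le C\left(\frac{(\sigma+HB^2)^2\,HB^2\,\log T}{T}\right)^{1/3}.$$

Running several copies and discarding the poor ones gives a high-probability bound.

**Corollary 1.** *Under the same assumptions, for every $\alpha\in(0,1)$ there is an algorithm such that, with probability at least $1-\alpha$,*
$$R^{\mathsf C}(T)\lesssim HB^2\Big(\frac{\nu^2K\log(2/\alpha)}T\Big)^{1/(p+2)}+\frac{\sigma\log(2/\alpha)}{\sqrt T}.$$

**Remark 2.** Fix $B,H,\sigma$ and $p=1$. At the confidence level $\alpha=1/d$ of [1], Corollary 1 gives order $(\log T\log d/T)^{1/3}+\log d/\sqrt T$. Throughout the range of [1, Theorem 2], this is $O((\log^2d/T)^{1/3})$, against their $(s\log^2d/T)^{1/4}$. Here $d$ enters only through the requested confidence.

**Remark 3.** No method that queries in $\mathcal B$ and outputs a point of the $\ell_1$ ball can be dimension-free. This includes mirror descent over that ball. To see why, take $B=1$, Gaussian noise and $f(x)=(x_i-1)^2$ with $i$ uniform. Each query carries $O(\sigma^{-2})$ information about $i$, and a point of the ball with error below $1/4$ identifies $i$. By Fano's inequality, small error requires $T\gtrsim\sigma^2\log d$.

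## 5 LOWER BOUND

The factor $\log T$ comes from a family of functions in which a query can reveal only a small multiple of the information already held.

**Lemma 4.** *Let $L\ge4$ be a power of $4$ and $D=\lceil e^L\rceil$. There are smooth convex functions $F_1,\dots,F_D$ on $\mathbb R^D$ and a function $F_0\ge1$ with the following properties.*

*(a) For $i\ge1$, $\ \min F_i=F_i(\sqrt Le_i)=0$, $\ \|\nabla F_i\|_1\le4$ and $\|\nabla^2F_i\|_1\le208$.*

*(b) For every $u\in\mathbb R^D$ and every distribution $P$ on $\{1,\dots,D\}$,*
$$\sum_iP_i\,(F_i(u)-F_0(u))^2\le\frac{784}L\big(1+\mathrm{KL}(P\,\|\,\mathrm{unif})\big).$$

**Theorem 2.** *Let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $d\ge T\ge T_0(p,B,H,\sigma)$. Put $\Lambda=\min\{\log\log d,\log T\}$ if $p=1$, and $\Lambda=1$ if $p>1$. For every algorithm there is an $f$ satisfying (A1), (A2), (A4) and $\|\nabla f\|_1\le H$ such that*
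$$\mathbb ER^{\mathsf S}(T)\ge cHB^2\Big(\frac{\sigma^2\Lambda}{H^2B^4T}\Big)^{1/(p+2)}.$$

For fixed $B,H,\sigma>0$, the two theorems determine the minimax order of both regrets in two cases.

- For $p=1$, the order is $(\log T/T)^{1/3}$ whenever $\log d$ is at least a fixed positive power of $T$. This is also the order of the supremum over $d$.
- For each $p>1$, the order is $T^{-1/(p+2)}$ for all $d\ge T$.

## 6 CONCLUDING REMARKS

Under the $\ell_1$ conditions of [1], neither sparse gradients nor a factor $\log d$ is needed, and the optimal dimension-free rate is $(\log T/T)^{1/3}$. Our constants are large and we have not tried to reduce them. Two questions are not settled here.

1. For $p=1$ and $d$ polynomial in $T$, the lower bound has $\log\log d$ where the upper bound has $\log T$. Which is correct?

2. The bounds match in their dependence on $B,H,\sigma$ when $\sigma\ge HB^2$. Can $\sigma+HB^2$ be replaced by $\sigma$ in the leading term of Theorem 1?

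## APPENDIX: PROOFS

Two cited comparison inequalities, Lemmas 5 and 6, are stated at the end.

### Proof of Lemma 1

Both $q$ and $zq$ vanish at $\pm1$. For $g\in C^1$, integration by parts gives
$$\int g\psi\pi\,dz=\int g'(z)\,(1,z)\,q(z)\,dz.$$
Taking $g=1$ gives $\mathbb E\psi=0$. Conditioning on the other coordinates and taking $g(z_i)=f(x)-y$ gives (4).

A direct computation gives $(q')^2\le15q$. Since $q\le\pi\le1$,
$$\|\psi\|_2\le(q+2|q'|)/\pi\le9\pi^{-1/2}.$$
Hence $\mathbb E\|\psi\|_2^2\le162$, and $\pi\ge\frac12n^{-1/2}$ gives the uniform bound. Finally, $\mathbb E[1-w]=\int(\pi-q)=n^{-1/2}$. ∎

### Proof of Lemma 2

**Construction and part (a).** Fix $k$. Within an epoch, a coordinate has at most one test of each radius. For $0\le j\le J$, let $\mathcal T_{ij}$ be the set of rounds of $I_k$ that are quiet for $i$ and belong to its test of radius $R=2^j\delta$. Define
$$N_{ij}=\frac1\delta\sum_{t\in\mathcal T_{ij}}(h_{t,i}-\mathbb E_th_{t,i}),\qquad \phi_i(N)=\max_j\big(\|N_{ij}\|_2-2^{j-2}\big)_+,\qquad \zeta_k=8\delta\,\phi(N).$$
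By (4) and quietness,
$$\sum_{t\in\mathcal T_{ij}}\|\mathbb E_th_{t,i}\|_2\le\sqrt2R\,\eta\sum_{t\in\mathcal T_{ij}}\gamma_{t,i}\le R/2 .$$
If the test is passed in a quiet round, all its rounds are quiet, so $\|N_{ij}\|_2\ge2^{j-1}$. Then $\zeta_{k,i}\ge2R$, which is (a).

By (6), the sum $S$ in a test never has norm above $R+\delta$. So in all cases
$$\|N_{ij}\|_2\le3\cdot2^j\le3n^{1/6}.\tag{7}$$

**The array $N$ is $C$-sub-Gaussian.** Split a fixed array $a=(a_{ij})$, with $a_{ij}\in\mathbb R^2$, as $a'+a''$, where $a'$ keeps the blocks with $\|a_{ij}\|_2\le n^{1/6}$. By (7), $\langle a'',N\rangle\le3\|a''\|_2^2$.

Let $\tilde a_{t,i}=a'_{ij}$ if $t\in\mathcal T_{ij}$, and $\tilde a_{t,i}=0$ if there is no such $j$. These vectors are determined before round $t$. Put
$$V_t=\sum_i\langle\tilde a_{t,i},\psi(z_{t,i})\rangle,\qquad X_t=\frac{\eta(y_t-y_{t-1})}\delta V_t .$$
Then $\langle a',N\rangle=\sum_{t\in I_k}(X_t-\mathbb E_tX_t)$ and $|X_t|\le b_t|V_t|$.

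Let $X_t'$ be a conditionally independent copy of $X_t$. Jensen's inequality, symmetry and convexity give
$$\mathbb E_te^{X_t-\mathbb E_tX_t}\le\mathbb E_t\cosh(X_t-X_t')\le\mathbb E_t\cosh(2X_t)\le\mathbb E_t\cosh(2b_tV_t).$$
The $d$ summands of $2b_tV_t$ are conditionally independent and centered. Each has absolute value at most $\frac2{26}n^{-5/12}\cdot n^{1/6}\cdot13n^{1/4}=1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the last expectation is at most $\exp(648b_t^2\|a'\|_2^2)$. Iterating over $t$ and using (5) gives $\mathbb Ee^{\langle a,N\rangle}\le e^{C\|a\|_2^2}$.

**Two bounds on $Q$.** By convexity, for all $x$ and $v$,
$$\langle\nabla f(x),v\rangle-\ell(x)\le f(x^*+v)-f(x)\le f(x^*+v)-f^*.\tag{8}$$
Taking $v=r\operatorname{sign}(\nabla f(x))$ and using (2) gives
$$Q(r\mathbf 1)\le Hr^2/2.\tag{9}$$
Since $\||g|-|g'|\|_2\le\|g-g'\|_2$, Lemma 6 removes the absolute values from $\mathbb EQ(rZ)$. Together with (8) and (2), this gives
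$$\mathbb EQ(rZ)\le\mathbb E\sup_{x\in\mathcal B}\{\langle\nabla f(x),rZ\rangle-\ell(x)\}\le Hr^2/2 .$$
As $Q$ is convex, Lemma 5 now gives
$$\mathbb EQ(U)\lesssim Hr^2\quad\text{for every $r$-sub-Gaussian }U\in\mathbb R^d.\tag{10}$$

**Part (b).** Each $\phi_i$ is convex, and $Q$ is convex and nondecreasing. So $N\mapsto Q(\beta\delta(\mathbf 1+8\phi(N)))$ is convex. By Lemma 5, replacing $N$ by $CZ$, with $Z$ a standard Gaussian array, can only increase its expectation.

The variables $\phi_i(CZ)$ are i.i.d. Using $(x-y)_+\le x^2/(4y)$, their mean satisfies
$$\bar\phi\le\sum_{j\ge0}2^{-j}\,\mathbb E\|CZ_{ij}\|_2^2\lesssim1.$$
Each is a $C$-Lipschitz function of $Z$. By Gaussian concentration and independence, $U=\phi(CZ)-\bar\phi\mathbf 1$ is $C$-sub-Gaussian. By convexity,
$$Q\big(\beta\delta(\mathbf 1+8\phi(CZ))\big)\le\tfrac12Q\big(2\beta\delta(1+8\bar\phi)\mathbf 1\big)+\tfrac12Q(16\beta\delta U).$$
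Now apply (9) and (10). ∎

### Proof of Lemma 3

We drop the index $i$ where possible. Let $v=x_i^*$ if $|x_i^*|>\delta$, and $v=0$ otherwise. Put
$$\lambda_t=\mathbb E_t[\partial_if(x_t)(x_{t,i}-v)].$$
The quantity to be bounded is at most $\mathbb E\sum_t(\lambda_t+\delta\gamma_t)$. For epoch $k$, define:

- $G_k=\eta\sum_{t\in I_k}\gamma_t$;
- $\chi_k=1\{G_k>1/4\}$, which indicates that the epoch has an active round;
- $\bar R_k$, the radius used in its last round;
- $\rho_k$, the radius used in its first active round, or $\bar R_k$ if there is none;
- $M_k$, the number of distinct radii $R<2|v|$ used in the epoch.

**Step 1: quiet rounds.** The radius never decreases within an epoch, so $|x_{t,i}|\le2\rho_k$ in quiet rounds. Hence
$$\eta\sum_{t\in I_k\text{ quiet}}\lambda_t\le2\rho_k\min\{G_k,\tfrac14\}+|v|/4.\tag{11}$$

**Step 2: active rounds.** Let $\mu_t$ and $R_t$ be the center and radius in round $t$, and let $g_t=h_t^{(1)}/\delta$. Define
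$$\hat\lambda_t=\begin{cases}h_t^{(2)}-(v/R_t)\,h_t^{(1)}&\text{in a test},\\ g_t(\mu_t-v)&\text{in a descent}.\end{cases}$$
By (3) and Lemma 1, inserting the factor $w(z_{t,i})$ into the expectation defining $\lambda_t$ changes $\eta\lambda_t$ by at most $\eta\cdot3HB\cdot3B\cdot n^{-1/2}\le9\delta/n$. So (4) gives
$$\eta\lambda_t\le\mathbb E_t\hat\lambda_t+\eta\delta\gamma_t+9\delta/n.\tag{12}$$
The middle term accounts for the perturbation $\delta z_{t,i}$ in a descent.

Suppose $\chi_k=1$. The active rounds use the radii $\rho_k,2\rho_k,4\rho_k,\dots,\bar R_k$. Fix one such radius $R$. We bound $\sum\hat\lambda_t$ pathwise over the active rounds of its test and of its descent.

*Test.* Over these rounds, $S$ starts with norm below $R$ and ends with norm at most $R+\delta$. Thus $\|\sum h_t\|_2\le3R$, and
$$\sum\hat\lambda_t\le3R+3|v|\le5R+3|v|\,1\{R<2|v|\}.$$

*Descent.* For any $u\in[-R,R]$, the projected update $\mu_t^+$ satisfies $(\mu_t^+-u)^2\le(\mu_t-Rg_t-u)^2$. Telescoping gives
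$$\sum g_t(\mu_t-u)\le2R+\frac R2\sum g_t^2.$$
Let $\theta=\sum g_t$ and take $u=-R\operatorname{sign}\theta$. Then
$$\sum\hat\lambda_t\le2R+\frac R2\sum g_t^2-(R-|v|)|\theta| .$$
We claim that
$$-(R-|v|)|\theta|\le-\frac{AR}2\,1\{\rho_k<R<\bar R_k\}+4A|v|\,1\{R<2|v|\}.$$
There are two cases.

- Let $R\ge2|v|$. The left side is at most $-R|\theta|/2\le0$. If $\rho_k<R<\bar R_k$, the whole descent is active and ends in a doubling, so $|\theta|\ge A$.
- Let $R<2|v|$. The right side is at least $3A|v|$. The left side is positive only if $R<|v|\le B$. In that case the stopping rule and (6) give $|\theta|\le2A+1\le3A$.

This proves the claim.

Now sum over $R$. The radii sum to at most $2\bar R_k$, and those strictly between $\rho_k$ and $\bar R_k$ sum to at least $\bar R_k-2\rho_k$. Therefore
$$\sum_{t\in I_k\text{ active}}\hat\lambda_t\le\chi_k\Big(14\bar R_k-\frac A2(\bar R_k-2\rho_k)\Big)+\frac12\sum_{t\in I_k\text{ active}}R_tg_t^2+5A|v|M_k .$$

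Both $R_t$ and the event that $t$ is active are determined before round $t$. Also $\mathbb E_tg_t^2\le162b_t^2$ by (6). By (5), the quadratic term has expectation at most $8100\,\mathbb E[\chi_k\bar R_k]$. The last term of (12) sums to at most $9\chi_k\bar R_k$. Since $14+8100+9\le A/2-1$, we obtain
$$\eta\,\mathbb E\sum_{t\in I_k\text{ active}}\lambda_t\le\mathbb E\big[\chi_k(A\rho_k-\bar R_k)+\delta G_k+5A|v|M_k\big].$$
Adding (11) and using $\chi_k\le4\min\{G_k,\frac14\}$ gives
$$\eta\,\mathbb E\sum_{t\in I_k}(\lambda_t+\delta\gamma_t)\le\mathbb E\Big[(4A+2)\rho_k\min\{G_k,\tfrac14\}-\chi_k\bar R_k+2\delta G_k+|v|\big(\tfrac14+5AM_k\big)\Big].\tag{13}$$

**Step 3: radii carried between epochs.** If $\rho_k$ exceeds the starting radius of epoch $k$, the test of radius $\rho_k/2$ was passed in a quiet round. Lemma 2(a) then gives $\rho_k\le\zeta_k$. Also $\bar R_{k-1}\le\rho_{k-1}+\chi_{k-1}\bar R_{k-1}$. Hence
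$$\rho_k\le\delta+\zeta_k+\frac{\rho_{k-1}+\chi_{k-1}\bar R_{k-1}}{2A},$$
with the last term absent for $k=1$. Unrolling gives
$$\rho_k\le m_k+e_k,\qquad e_k=\sum_{l<k}(2A)^{l-k}\chi_l\bar R_l .$$
Thus $\rho_k\min\{G_k,\frac14\}\le m_kG_k+e_k/4$. Moreover,
$$\frac{4A+2}4\sum_ke_k\le\frac{A+1/2}{2A-1}\sum_k\chi_k\bar R_k\le\sum_k\chi_k\bar R_k .$$
So the negative terms in (13) absorb the $e_k$. Summing over $k$ and using $\delta\le m_k$,
$$\eta\,\mathbb E\sum_t(\lambda_t+\delta\gamma_t)\le5A\,\mathbb E\sum_km_kG_k+C|v|\Big(K+\mathbb E\sum_kM_k\Big).\tag{14}$$

**Step 4: counting radii.** The last term vanishes if $v=0$. Otherwise put $r=|v|/\delta\in(1,T]$ and $j^*=\lceil\log_2(2r)\rceil$.

Consider the quantity $\min\{\log_2(R/\delta),j^*\}\in[0,j^*]$. It rises by at least $M_k-1$ during epoch $k$, and falls by at most $\log_2(2A)=15$ between epochs. Hence $\sum_kM_k\le16K+j^*$.

We have $\log r\le\log T$, and $\log r\le r^{p-1}/(p-1)$ when $p>1$. So $\log r\le Kr^{p-1}$, and the last term of (14) is at most $CK\delta r^p$. Divide by $\eta$ and use $\delta/\eta=Y\sqrt n$. ∎

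### Proof of Theorem 1

If $\sqrt n<\nu$, then $\nu^2K/T>1$ and the claim follows from (3). Assume $\sqrt n\ge\nu$. The choice of $J$ gives
$$\frac Y{\sqrt n}\Big(\frac B\delta\Big)^p\le H\delta^2\le4HB^2\Big(\frac{\nu^2}n\Big)^{1/(p+2)}.\tag{15}$$

Fix a regular noise sequence and let $\mathcal L=\mathbb E\sum_{t\ge2}\ell(x_t)$, which is finite. Summing Lemma 3 over $i$, and using $Kn\le2T$ and (15),
$$\mathcal L\le CTH\delta^2+\frac12\,\mathbb E\sum_k\sum_{t\in I_k}\langle\gamma_t,10Am_k\rangle .$$
Integrating the definition of $Q$ against the conditional law of $x_t$ gives
$$\langle\gamma_t,m\rangle\le\mathbb E_t\ell(x_t)+Q(m)\qquad\text{for all }m\text{ simultaneously}.$$
We may therefore substitute $m=10Am_k$, although $m_k$ depends on later rounds.

The vector $m_k$ is at most twice a fixed convex combination of the vectors $\delta\mathbf 1+\zeta_l$. Monotonicity and convexity of $Q$, with Lemma 2(b) for $\beta=20A$, give $\mathbb EQ(10Am_k)\lesssim H\delta^2$. Thus $\mathcal L\le CTH\delta^2+\mathcal L/2$, and $\mathcal L\lesssim TH\delta^2$.

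It remains to treat irregular noise. For $n$ above a universal constant, (5) holds under two conditions:

- all $|\xi_t|\le\sigma n^{1/12}/100$;
- for every $k$, both $\sum_{t\in I_k}\xi_t^2$ and $\sum_{t\in I_k}\xi_{t-1}^2$ are at most $4n\sigma^2$.

These are automatic if $\sigma=0$. Otherwise, the sub-Gaussian tail bound and $\mathbb Ee^{\xi_t^2/(4\sigma^2)}\le\sqrt2$ show that they fail with probability at most
$$2Te^{-cn^{1/6}}+2K(\sqrt2/e)^n.$$
Since $n\ge T/(2\log T)$, this is at most $C/T$. Enlarging $C$ covers small $n$.

By (3), irregular noise and the first query add $O(HB^2/T)$ to $\mathbb ER^{\mathsf C}(T)$. The theorem follows from $f-f^*\le\ell$, (15) and $1/n\le K/T$. ∎

### Proof of Corollary 1

Let $\kappa=\lceil\log_2(2/\alpha)\rceil$ and $T'=\lfloor T/\kappa\rfloor$. If $T'<3$, always querying $0$ suffices. Otherwise let $r$ be $T'$ times the bound of Theorem 1 for horizon $T'$, and let $b=\sigma\sqrt{2T'\log(4\kappa/\alpha)}$.

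Run $\kappa$ independent copies of Algorithm 1 with horizon $T'$. In each of $T'$ cycles, every remaining copy makes one query. After each cycle, discard any copy whose sum of observations exceeds the smallest such sum among the remaining copies by more than $2r+2b$. Spend all unused queries at the average query of one surviving copy.

For the analysis, assign each copy its own noise sequence in advance. Call $\sum(f(x_t)-f^*)$ over a copy's queries its *excess*. Two events each have probability at least $1-\alpha/2$.

- Some copy, if run to the end, has excess at most $2r$. This follows from Markov's inequality and independence.
- All partial sums of the noise of every copy lie in $[-b,b]$. This follows from the sub-Gaussian maximal inequality.

On these events the good copy is never discarded, since excesses are nonnegative and nondecreasing. Comparing with it, any copy that survives a cycle has excess at most $4r+4b$ at that time. One more query adds at most $5HB^2$. By convexity, each unused query costs at most $(4r+4b)/T'$. Hence
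$$R^{\mathsf C}(T)\le(8r+8b+5HB^2)/T',$$
which gives the stated bound. ∎

### Proof of Lemma 4

**Construction.** Write $L=4^{j_0}$. For $0\le j\le j_0$ put
$$W_j(u)=4^{-j}\log\Big(\frac1D\sum_{i=1}^D\cosh(2^ju_i)\Big).$$
The gradient of $W_j$ is $2^{-j}$ times the mean of a random vector with values in $\{\pm e_i\}$, and its Hessian is the covariance of that vector. So $W_j$ is convex, $\|\nabla W_j\|_1\le2^{-j}$ and $\|\nabla^2W_j\|_1\le2$.

Let $\Phi(a)=\mathbb E\max_l(a_l+U_l)$, where the $U_l$ are i.i.d. with a smooth symmetric density, supported in $[-\frac12,\frac12]$ and bounded by $2$. This function has the following properties.

- It is smooth, convex, nondecreasing and at least $\max_la_l$.
- Its gradient is a probability vector, since $\partial_l\Phi$ is the probability that $l$ attains the maximum.
- Conditioning on the other $U_{l'}$ shows $\partial_l^2\Phi\le2$. By positive semidefiniteness, all second derivatives are at most $2$ in absolute value.
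- An argument that is at least $1$ below another can be deleted without changing the value.

Define
$$F_i(u)=\Phi\big(0,\ 1-2u_i/\sqrt L,\ 4W_0(u)-4,\ \dots,\ 4W_{j_0}(u)-4\big).$$
Define $F_0$ in the same way, with the second argument replaced by $1$. Then $F_0\ge1$, and each $F_i$ is smooth, convex and nonnegative.

**Part (a).** The gradients of the arguments have $\ell_1$ norms at most $4$ each and at most $10$ in total. Their Hessians have $\ell_1$ norm at most $8$. The chain rule gives $\|\nabla F_i\|_1\le4$ and $\|\nabla^2F_i\|_1\le8+2\cdot10^2=208$.

At $u=\sqrt Le_i$ we have $W_j\le\log(1+e^L/D)\le\log2$. Every argument except the first is then at most $-1$, so $F_i(u)=0$.

**Part (b).** Let $W=\max_jW_j(u)$. Since $\log(2D)\le2L$, the inequality $W_{j_0}(u)\le W$ gives
$$|u_i|\le(W+2)\sqrt L\qquad\text{for all }i.$$

If $W\ge5$, the second argument of both $F_i$ and $F_0$ is at most $2W+5\le(4W-4)-1$. Then $F_i(u)=F_0(u)$ for all $i$.

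Suppose $W<5$. Then all $|u_i|\le7\cdot2^{j_0}$. By Markov's inequality, for $j\le j_0$ the fraction of indices with $|u_i|>7\cdot2^j$ is at most $2e^{-2\cdot4^j}$. Splitting into dyadic ranges,
$$\frac1D\sum_ie^{u_i^2/196}\le e^{1/4}+2\sum_{j\ge0}e^{-4^j}<e .$$
The variational formula for relative entropy gives
$$\sum_iP_iu_i^2\le196\big(1+\mathrm{KL}(P\,\|\,\mathrm{unif})\big).$$
Since $|F_i(u)-F_0(u)|\le2|u_i|/\sqrt L$, part (b) follows. ∎

### Proof of Theorem 2

**The family.** Let $\tau=TH^2B^4/\sigma^2$. If $p=1$, let $L$ be the largest power of $4$ not exceeding $\min\{\frac12\log d,\tau^{1/4}\}$. If $p>1$, let $L=4^{12}$. For $T\ge T_0$, in both cases,
$$4^{12}\le L\le\tfrac12\log d,\qquad L^3\log L\le\tau,\qquad \log L\gtrsim\Lambda.$$
Set
$$m=\Big\lceil\Big(\frac\tau{L^3\log L}\Big)^{p/(2p+4)}\Big\rceil,\qquad a=Bm^{-1/p},\qquad\varepsilon=\frac{Ha^2}{208L}.$$
These choices give
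$$784\,T\varepsilon^2\le m^2\sigma^2L\log L,\qquad\varepsilon\asymp\frac{HB^2}L\Big(\frac{L^3\log L}\tau\Big)^{1/(p+2)}.\tag{16}$$

For $T\ge T_0$ we have $m\le\sqrt d/2$ and $D=\lceil e^L\rceil\le2\sqrt d$. So $x\in\mathbb R^d$ contains $m$ disjoint blocks $x^{(1)},\dots,x^{(m)}$ of length $D$. For $\theta\in\{1,\dots,D\}^m$ let
$$f_\theta(x)=\frac\varepsilon m\sum_{b=1}^mF_{\theta_b}\big(\sqrt L\,x^{(b)}/a\big).$$
By Lemma 4(a), $f_\theta$ is convex and $\|\nabla^2f_\theta\|_1\le208\varepsilon L/a^2=H$. It attains its minimum $0$ at a point with $m$ entries equal to $a$ and the rest zero, which has $\ell_p$ norm $B$. Also
$$\|\nabla f_\theta\|_1\le4\varepsilon\sqrt L/a=\sqrt{H\varepsilon/13}\le H$$
for $T\ge T_0$, since $\varepsilon\to0$ uniformly in $d$.

**Information.** Draw $\theta$ uniformly and fix a block $b$. Condition on the other entries of $\theta$ and on the algorithm's internal randomness. Let $P_t$ be the posterior of $\theta_b$ after $t$ observations, and put
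$$\Gamma_t=1+\mathbb E\,\mathrm{KL}(P_t\,\|\,\mathrm{unif}).$$
Then $\Gamma_0=1$, and $\Gamma_t-\Gamma_{t-1}$ is the mutual information between $\theta_b$ and $y_t$ given the past.

Mutual information is at most the average relative entropy to any reference law. Take as reference the Gaussian law obtained by replacing $F_{\theta_b}$ with $F_0$ in block $b$. Lemma 4(b), applied to $P_{t-1}$, gives
$$\Gamma_t-\Gamma_{t-1}\le\frac{\varepsilon^2}{2m^2\sigma^2}\cdot\frac{784}L\,\Gamma_{t-1}.$$
By (16), $\Gamma_T\le\exp\big(392T\varepsilon^2/(m^2\sigma^2L)\big)\le\sqrt L$.

**Error.** Let $u=\sqrt L\,x_{T+1}^{(b)}/a$. Use $F_0\ge1$, Lemma 4(b) for $P_T$, and Cauchy–Schwarz:
$$\mathbb EF_{\theta_b}(u)\ge1-\sqrt{784\,\Gamma_T/L}\ge1-28L^{-1/4}\ge\tfrac12 .$$
Averaging over blocks gives $\mathbb Ef_\theta(x_{T+1})\ge\varepsilon/2$, so the same bound holds for some fixed $\theta$.

For $p=1$ the powers of $L$ in (16) cancel, leaving $\varepsilon\asymp HB^2(\log L/\tau)^{1/3}$. For $p>1$, $L$ is a universal constant. In both cases $\varepsilon\gtrsim HB^2(\Lambda/\tau)^{1/(p+2)}$. ∎

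### Additional comparison inequalities

**Lemma 5** (van Handel [14, Theorem 1.1]). *There is a universal constant $C$ with the following property. Let $N$ be a centered random vector in any finite dimension, with $\Pr(|\langle a,N\rangle|>x)\le2e^{-x^2/(2r^2)}$ for all unit vectors $a$ and all $x\ge0$. Then $\mathbb E\varphi(N)\le\mathbb E\varphi(CrZ)$ for every real-valued convex function $\varphi$.*

Every $r$-sub-Gaussian vector satisfies this hypothesis, by Chernoff's bound.

**Lemma 6** (Sudakov–Fernique inequality with common means [18]). *Let $(X_a)$ and $(X'_a)$ be finite centered Gaussian families with $\mathbb E(X_a-X_b)^2\le\mathbb E(X'_a-X'_b)^2$ for all $a,b$. Then for any real numbers $c_a$,*
$$\mathbb E\max_a(X_a+c_a)\le\mathbb E\max_a(X'_a+c_a).$$

The processes in the proof of Lemma 2 are continuous on the compact set $\mathcal B$. The inequality extends to them by monotone convergence along a countable dense subset.
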